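# A polynomial smoothed pivot bound for semi-infinite linear programming on intervals

Claude

*Autonomous unpublished manuscript*

We study a primal simplex algorithm for linear programs with bounded variables and with constraints indexed by one or more real intervals. The algorithm moves along edges and curves of extreme points, and pivots when the pattern of active constraints changes. The coefficient functions are arbitrary smooth functions. The right-hand side is perturbed by a Gaussian process of high finite smoothness, and the cost by a Gaussian vector, both of size $\sigma$. We prove that the algorithm reaches the exact optimum of the perturbed problem after finitely many pivots. Their expected number is polynomial in the numbers of variables and intervals, in $1/\sigma$, and in bounds on the data and on the reciprocal of the Slater margin. No discretization or non-degeneracy assumption is involved. The work of following a curve between two pivots is not counted.

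*Key words:* Semi-infinite programs, simplex algorithm, degeneracy, smoothed analysis.

## 1. Introduction

Anderson and Lewis [2] extended the primal simplex algorithm to semi-infinite linear programs. Their extension has a step with no finite counterpart: the points at which the constraint is active slide along the index set, while the solution remains an extreme point. They left two difficulties open. They had no convergence theorem, and they showed that degeneracy is stable. Extreme points with too many active points form manifolds, which a small perturbation of the data does not remove. The classical remedy for degeneracy therefore seemed to be unavailable.

We show that perturbation succeeds nevertheless, and that it gives a polynomial pivot bound. Let $S$ be the disjoint union of $q$ copies of $[0,1]$, and consider

$$
\begin{aligned}
\mathrm{SIP}(b,c):\quad&\text{minimize}&&c^{T}x\\
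&\text{subject to}&&a(s)^{T}x\ge b(s)\quad\text{for all }s\in S,\\
&&&x\in[-1,1]^n .
\end{aligned}
$$

We use the parametric, or shadow, pivot rule [6, 9], which follows the optimal solution as the cost moves along a line segment. When $b$ and the two end costs are perturbed, the path may still run through degenerate manifolds. We prove that it passes from one manifold to another only polynomially often. This is a semi-infinite counterpart of the theorem of Spielman and Teng [18].

Simplex methods have been developed for quasi-polyhedral semi-infinite programs [1], and convergence is known for several classes of infinite-dimensional programs [10, 17]. The local singularities of generic one-parameter semi-infinite problems have been classified [13, 16], and our pivots are among them. We know of no earlier polynomial bound on their number. Smoothed bounds for finite programs [3, 4, 7, 14, 18] use independent noise in each constraint and depend on the number of constraints. Here there is a continuum of constraints, and neighbouring ones receive almost the same noise.

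From Kelner and Spielman [14], and its development in [3], we take the idea of perturbing the right-hand side and charging pivots to the length of the path. The obstacle is that a new active point can appear arbitrarily close to existing ones, where the noise has almost no freedom left. We treat small groups of active points by an algebraic estimate that is uniform in their spacing, and we show that large groups are rare.

Section 2 gives the definitions and the main theorem, and Section 3 describes the algorithm. Section 4 bounds the probability of a large cluster of active points, and Section 5 bounds the length of the path on which one occurs. The pivots are counted in Section 6. Section 7 supplies a starting point and an example, and we close with a discussion.

## 2. The perturbed program: Definitions and results

Fix an integer $m\ge150$, and numbers $0<\sigma\le1\le M$. For a function $f$, let $\|f\|_k$ be the largest supremum norm of $f,f',\dots,f^{(k)}$. For vectors we write $|\cdot|_1$ and $|\cdot|_\infty$. We assume that $a_j\in C^m(S)$ and $\|a_j\|_m\le M$ for each $j$. Nothing else is required of $a$.

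We call $b$ *$\sigma$-perturbed* if it is a Gaussian random element of $C^{m-1}(S)$, with any mean, whose Cameron–Martin space $H$ contains $C^m(S)$ and satisfies

$$\|h\|_H\le\|h\|_m/\sigma\qquad\text{for }h\in C^m(S).$$

The basic example is

$$b=\bar b+\sigma\sqrt{q(m+1)}\;w. \tag{1}$$

Here $\bar b\in C^{m-1}(S)$ is arbitrary. Independently on each interval, $w$ is an $(m-1)$-fold integral of Brownian motion plus $\sum_{i<m}\xi_is^i/i!$, with independent standard Gaussian $\xi_i$.

We use two standard facts about Gaussian measures [5].

**(G1)** If $V\subset H$ is finite-dimensional, then $b=b^\perp+v$, where $v\in V$ is independent of $b^\perp$ and has density proportional to $\exp(-\|v\|_H^2/2)$.

**(G2)** If $h_1,\dots,h_\ell$ satisfy $\sum\|h_i\|_H^2\le1$, then $b$ has the law of $b^\circ+\sum\xi_ih_i$, where the $\xi_i$ are standard Gaussian and $b^\circ,\xi_1,\dots,\xi_\ell$ are independent.

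Let $c^0,c^1$ be Gaussian vectors with arbitrary means and covariance $\sigma^2I$, independent of each other and of $b$. Put $g=c^1-c^0$ and $c(\theta)=c^0+\theta g$. The *path* is

$$\Gamma=\{(x,\theta):0\le\theta\le1,\ x\text{ is optimal for }\mathrm{SIP}(b,c(\theta))\}.$$

Write $z=a^Tx-b$ for the slack function of $x$. Let $G$ be the event that $\|b\|_{m-1}$, $|c^0|_\infty$ and $|c^1|_\infty$ are at most $M$, and that some $x\in[-1,1]^n$ has $z\ge1/M$ throughout $S$.

A *state* consists of a right-hand side $b$, a feasible $x$, and the following data:

- at most $n$ distinct zeros $s_i$ of $z$, called *nodes*, with multipliers $\lambda_i>0$;
- a set $J$ of indices with $x_j=\varepsilon_j\in\{-1,1\}$, with multipliers $\mu_j>0$.

Its *cost vector* is

$$c=\sum_i\lambda_ia(s_i)-\sum_{j\in J}\mu_j\varepsilon_je_j .$$

Its *type* records $J$, the signs $\varepsilon_j$, which endpoints are nodes, and how many interior nodes each interval has. Interior nodes have multiplicity two and endpoint nodes multiplicity one.

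The point $x$ of a state is optimal for its cost vector. Conversely, on $G$ every point of $\Gamma$ comes from a state, by the Kuhn–Tucker theorem under Slater's condition [11]. Comparing $x$ with the Slater point shows that these states satisfy

$$\sum_i\lambda_i\le2nM^2,\qquad\|z\|_{m-1}\le(n+1)M. \tag{2}$$

A state is *clean* if the nodes are the only zeros of $z$, $z''>0$ at interior nodes, $z'\ne0$ at endpoint nodes, and $|x_j|<1$ for $j\notin J$. Clean states may well be degenerate in the sense of [2], since they can have more than $n/2$ interior nodes.

A *pivot state* satisfies these conditions with exactly one exception, of one of the following kinds.

**(P1)** One further coordinate $x_j$ equals $\pm1$.

**(P2)** There is one further zero $s_0$ of $z$. It is either interior with $z''(s_0)>0$, or an endpoint with $z'(s_0)\ne0$.

**(P3)** At one endpoint node $s_0$ we have $z'(s_0)=0<z''(s_0)$.

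Let $N$ be the number of pivot states on $\Gamma$.

**Theorem 1.** *Let $m\ge150$, let $\|a_j\|_m\le M$ for all $j$, let $b$ be $\sigma$-perturbed, and let $c^0,c^1$ be as above. There is a constant $C$, depending only on $m$, such that*

$$\mathbb E[N\,\mathbf 1_G]\le(2nqM/\sigma)^C.$$

*Almost surely on $G$, the path $\Gamma$ runs from the unique optimum for $c^0$ to the unique optimum for $c^1$, and $(c^1)^Tx$ is non-increasing along it. The pivot states divide it into $N+1$ smooth arcs, each of constant type. On each arc, $x$ either stays in one edge of the feasible set or is always an extreme point.*

From now on $C$ denotes constants depending only on $m$. We put $K=2nqM/\sigma$, and $\lesssim$ means inequality up to a factor $K^C$. We also fix

$$d=\lfloor(m-1)/12\rfloor,\qquad\kappa=8d,\qquad\gamma=m+\kappa/2+3,\qquad\Lambda=3nM^2.$$

Thus $d\ge12$ and $3\kappa/2\le m-1$. Finally, $\chi\ge0$ is a fixed smooth function, equal to $1$ on $[-2,2]$, with compact support in $(-3,3)$.

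## 3. The structure of the path, and pivots

The states of a given type on $\Gamma$ solve

$$
\begin{aligned}
&\textstyle\sum_i\lambda_ia(s_i)-\sum_{j\in J}\mu_j\varepsilon_je_j=c^0+\theta g,\\
&z(s_i)=0\ \text{ at all nodes},\qquad z'(s_i)=0\ \text{ at interior nodes},\\
&x_j=\varepsilon_j\ \text{ for }j\in J.
\end{aligned}\tag{3}
$$

The unknowns are $x,\theta,\lambda,\mu$ and the interior nodes. There is one more unknown than there are equations.

Whenever we use (G1), the space $V\subset C^m(S)$ will contain all functions that are polynomials of degree at most $4n+8$ on each interval. The values and first three derivatives of $v$ at any $n+2$ points can then be prescribed independently.

**Lemma 2.** *Almost surely, every state on $\Gamma$ is clean or a pivot state, and it is clean if $\theta\in\{0,1\}$. At each such state the Jacobian of (3) has full row rank. This remains true after appending the equations of the exception at a pivot state, or the equation fixing $\theta$ when $\theta\in\{0,1\}$.*

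**Proof.** Condition on $b^\perp$ and $g$, so that $(v,c^0)$ has a density. An exception adds one equation to (3), except that an extra interior zero adds two equations and the unknown $s_0$. In either case the system becomes square.

A state that is neither clean nor a pivot state has one of the following: two exceptions, an extra endpoint zero with $z'=0$, or a zero with $z'=z''=0$. If a zero of the last kind is interior, then $z\ge0$ also forces $z'''=0$. Each case gives a system with more equations than unknowns. So does a pivot state with $\theta\in\{0,1\}$.

All these systems are of class $C^2$ and are submersions when $(v,c^0)$ is included among the variables. The parametric transversality theorem [12] shows that, for almost every $(v,c^0)$, each has full row rank at all its solutions. In particular the overdetermined systems have no solutions. □

**Lemma 3.** *Almost surely on $G\cap\{N<\infty\}$, the path has the structure asserted in Theorem 1.*

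**Proof.** The normals of the active constraints are linearly independent, since a dependence would also be one among the rows of the Jacobian in Lemma 2. Hence each point of $\Gamma$ has a unique state.

Suppose two optimal solutions for $c(\theta)$ differ by $y\ne0$ with $g^Ty=0$, and take the state at their midpoint. Feasibility of both solutions gives $a(s_i)^Ty=0$ at all nodes, $a'(s_i)^Ty=0$ at interior nodes, and $y_j=0$ on $J$. Then $y$ annihilates the first $n$ rows of the Jacobian, a contradiction. So $g^Tx$ is injective on each optimal set, which is therefore an extreme point or an edge.

For $(x,\theta),(\tilde x,\tilde\theta)\in\Gamma$ with $\theta<\tilde\theta$, optimality gives $g^T\tilde x\le g^Tx$. Thus $\theta-g^Tx$ is injective on $\Gamma$. The set $\Gamma$ is compact with non-empty convex fibres over $[0,1]$, so it is connected and is a simple curve. Since $c^1=c(\tilde\theta)+(1-\tilde\theta)g$, the cost $(c^1)^Tx$ does not increase as $\theta-g^Tx$ increases.

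Near a clean state, (3) defines a smooth curve of clean states, so the type is locally constant on $\Gamma$. If an optimal set is an edge, the same multipliers serve along all of it. The state at either end cannot be clean, because the edge could then be prolonged. Both ends are therefore pivot states. This gives the alternative for each arc, and also uniqueness at $\theta=0$ and $\theta=1$. □

Two types meet at a pivot state. One is its own. In the other, the extra constraint receives a multiplier or, in case (P3), the endpoint becomes a movable node. By Lemma 2, exactly one half of the solution curve of each type consists of clean states. The path can therefore be traced as follows.

1. Start at the state for $\theta=0$.
2. Follow the solution curve of (3), with $\theta-g^Tx$ increasing, for as long as it consists of clean states. Stop if $\theta=1$.
3. Pivot, and return to step 2:
   - If a multiplier has reached zero, drop its constraint.
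   - If a new constraint has become active, add it with multiplier zero.
   - If a node has reached an endpoint, fix it there.
   - If $z'$ has reached zero at an endpoint node, release that node.

It remains to bound $\mathbb E[N\mathbf 1_G]$.

## 4. Clusters of active points

Throughout, $r$ is one of $1,\frac12,\frac14,\dots$. We say that $z$ has an *$r$-cluster* if some subinterval of $S$ of length at most $16r$ contains more than $\kappa$ of its zeros, counted with multiplicity.

A cluster makes many derivatives of $z$ small. Either $x$ fails to compensate for the noise in the corresponding derivatives of $b$, or $x$ is mobile enough to be disturbed by the noise in $c$. The next proof treats both possibilities together, using Minty's device [15] of viewing a monotone relation along a diagonal.

**Lemma 4.** *Let $X\subset[-1,1]^n$ be a fixed compact set, let $b$ be $\sigma$-perturbed, and let $c$ be an independent Gaussian vector with covariance at least $\sigma^2I/2$. The probability that*

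$$c^Tx+\Lambda\max\Big\{0,\ \max_{s\in S}\big(b(s)-a(s)^Tx\big)\Big\} \tag{4}$$

*has a minimizer over $X$ whose slack has an $r$-cluster and satisfies $\|z\|_{m-1}\le\Lambda$ is $\lesssim r^\gamma$.*

**Proof.** The zeros of a cluster lie within $17r$ of a point $s_*$ of the grid of spacing $r$ in $S$. There are $\lesssim1/r$ grid points, and we fix one. By Rolle's theorem, a cluster near $s_*$ implies

$$|z^{(i)}(s_*)|\lesssim r^{\kappa-i},\qquad0\le i\le\kappa. \tag{5}$$

Put $\ell=5d$ and $\rho=r^{(\kappa-\ell)/m}$. For $1\le i\le\ell$ define

$$h_i(s)=\frac{(s-s_*)^i}{i!}\,\chi\Big(\frac{s-s_*}\rho\Big)$$

on the interval containing $s_*$, and $h_i=0$ on the other intervals. Then $\|h_i\|_0\le C\rho^i$, $\|h_i\|_m\le C\rho^{i-m}$ and $h_i^{(k)}(s_*)=\delta_{ik}$.

Take $\nu=K^{-C}$ with $C$ large. By (G2) and its finite-dimensional version, we may write

$$b=b^\circ+\nu\sum_{i=1}^\ell\rho^{m-i}\xi_ih_i,\qquad c=c^\circ+\nu\sum_{i=1}^\ell\eta_ia^{(i)}(s_*),$$

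where $\xi,\eta$ are standard Gaussian vectors and $b^\circ,c^\circ,\xi,\eta$ are independent. Put $R=r^{-1/\ell}$. The event $|\xi|_\infty>R$ has probability at most $Cr^{\gamma+1}$, and we discard it.

Condition on $b^\circ$, $c^\circ$ and $\eta-\xi$. The coordinates of $\xi$ are then independent Gaussians of variance $\frac12$. Suppose that two values $\xi,\tilde\xi\in[-R,R]^\ell$ both give minimizers $x,\tilde x$ satisfying (5), and put

$$\Delta=\xi-\tilde\xi=\eta-\tilde\eta.$$

The two penalty terms in (4) differ uniformly by $\lesssim R\rho^m$. Adding the two optimality inequalities therefore gives

$$(c-\tilde c)^T(x-\tilde x)\lesssim R\rho^m.$$

The left side equals

$$\nu\sum_{i=1}^\ell\Delta_i\Big(\nu\rho^{m-i}\Delta_i+z^{(i)}(s_*)-\tilde z^{(i)}(s_*)\Big).$$

By (5), the derivatives here are $\lesssim r^{\kappa-\ell}=\rho^m$ in absolute value. Hence $\sum\rho^{m-i}\Delta_i^2\lesssim R\rho^m$, and so $|\Delta_i|\lesssim R^{1/2}\rho^{i/2}$.

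All the relevant values of $\xi$ thus lie in a box of volume $\lesssim R^{\ell/2}\rho^{\ell(\ell+1)/4}$. Summing over the grid gives a probability $\lesssim r^\gamma+r^{\gamma'}$, where

$$\gamma'=\frac{(\kappa-\ell)\ell(\ell+1)}{4m}-\frac32\ \ge\ \frac{25d^2-20d}{16}-\frac32\ \ge\ 16d+15\ \ge\ \gamma.$$

We have used $m\le12(d+1)$ and $d\ge12$. □

## 5. The length of the path

We need Lemma 4 with probability replaced by expected length. To obtain this, we express lengths and numbers of pivots as integrals over one manifold.

Fix $V$ as in Section 3, and condition on $b^\perp$ and $g$. For each type, consider the tuples $(v,x,s,\lambda,\mu)$ satisfying the last two lines of (3). They form a manifold of dimension $\dim V+n$. Let $\mathcal M$ be the disjoint union of these manifolds over all types. The clean states form an open subset of $\mathcal M$, and the pivot states lie locally in hypersurfaces.

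Regard the cost vector $c$ as a function on $\mathcal M$, and define

$$\Phi:\mathcal M\times\mathbb R\to V\times\mathbb R^n,\qquad\Phi=(v,\ c-\theta g).$$

The solutions of (3) form the fibre of $\Phi$ over $(v,c^0)$. Let $\Omega$ be the pull-back of the volume form under $\Phi$. Let $p$ be the conditional density of $(v,c^0)$, composed with $\Phi$. By the area formula [8], the conditional expected number of points of the path in a Borel subset $W$ of a hypersurface is

$$\int_Wp\,|\Omega|. \tag{6}$$

Similarly, the integral of $p\,|\Omega\wedge dx_j|$ over a set of clean states is the expected variation of $x_j$ along the corresponding part of the path.

Let $B_1$ be the set of clean states with $\sum\lambda_i\le\Lambda$ and $\|z\|_{m-1}\le\Lambda$. For $r<1$, let $B_r$ consist of those that also have an $r$-cluster. Put

$$L(r)=\mathbb E\Big[\mathbf 1\{|g|_\infty\le2M\}\int_{B_r\times[0,1]}p\sum_j|\Omega\wedge dx_j|\Big],$$

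where the expectation is over $b^\perp$ and $g$.

**Lemma 5.** *For every $\sigma$-perturbed $b$ and every choice of $V$, we have $L(r)\lesssim r^\gamma$.*

**Proof.** Let $D_{ij}$ be the top-degree form on $\mathcal M$ obtained from $dv\wedge dc_1\wedge\dots\wedge dc_n$ by replacing $dc_i$ with $dx_j$. Expanding $\Omega$ gives

$$|\Omega\wedge dx_j|\le\sum_i|g_i|\,|d\theta\wedge D_{ij}|.$$

We first show that, at clean states,

$$|D_{ij}|\le\tfrac12\big(|D_{ii}|+|D_{jj}|\big). \tag{7}$$

If $dv$ is not surjective, all these forms vanish. Otherwise its kernel has dimension $n$. For two vectors in this kernel, whose effects we denote by $\delta_1$ and $\delta_2$, differentiating the equations of $\mathcal M$ gives

$$(\delta_1c)^T\delta_2x=-\sum_{s_i\text{ interior}}\lambda_iz''(s_i)\,\delta_1s_i\,\delta_2s_i.$$

Thus, if $X$ and $Y$ are the matrices of $dx$ and $dc$ on the kernel, then $Y^TX$ is symmetric and negative semidefinite. Up to a common factor, $D_{ij}$ is $(X\operatorname{adj}Y)_{ji}$.

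If $Y$ is invertible, $XY^{-1}$ is symmetric and negative semidefinite, which proves (7). If $X$ and $Y$ have a common null vector, all the $D_{ij}$ vanish. In the remaining case $Y-\epsilon X$ is invertible for every $\epsilon>0$, and we pass to the limit.

Now integrate out $g$. Let $f$ be the density of $v$, and $f_\theta$ that of $c(\theta)$. The coordinates of $c(\theta)$ are independent, with variance at least $\sigma^2/2$. By (7),

$$L(r)\lesssim\sup_{j,\theta}\ \mathbb E\int_{B_r}f(v)f_\theta(c)\,|D_{jj}|. \tag{8}$$

We apply the area formula to the map $(v,(c_i)_{i\ne j},x_j)$, whose Jacobian is $D_{jj}$. Each value has at most one clean preimage with $D_{jj}\ne0$. Indeed, the points of two clean preimages are optimal for each other's cost vectors, so they have the same nodes and the same active bounds. The segment joining the two states then lies in the same fibre, and $D_{jj}$ vanishes at both.

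The density of $c_j$ is at most $1/\sigma$. Hence the expectation in (8) is at most

$$\frac1\sigma\int_{-1}^1\mathbb P\big(\text{some state in }B_r\text{ has }x_j=y\text{ and the given }b,\ (c_i)_{i\ne j}\big)\,dy.$$

Since $\sum\lambda_i\le\Lambda$, the point of such a state minimizes (4) over $\{x\in[-1,1]^n:x_j=y\}$. On this set the value of $c_j$ is irrelevant, so we may take it to be an independent Gaussian. Lemma 4 bounds the integrand by $\lesssim r^\gamma$. □

## 6. Counting pivots

At a pivot state we relax the constraint slightly, keeping the nodes and multipliers unchanged. This produces clean states for nearby right-hand sides, and we charge the pivot to the length of the path through those states.

Consider a pivot state of kind (P2) or (P3) satisfying (2). We work in the copy of $[0,1]$ containing $s_0$, and count nodes with multiplicity. Make the following choices.

- Let $r\le1$ be the largest power of two such that at most $\kappa$ nodes lie within $4r$ of $s_0$. If $r<1$, the nodes give an $r$-cluster.
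- Let $\rho\le1$ be the largest power of two such that at most $m-1$ nodes lie within $4\rho$ of $s_0$. Then $\rho\ge r$.
- Let $s_*\in[0,1]$ be a multiple of $r$ within $r$ of $s_0$.
- On each side of $s_0$, at distance between $r/2$ and $r$, choose a multiple of $r/(8\kappa)$ that has no node within distance $r/(8\kappa)$. This is possible because at most $\kappa$ nodes are nearby. Let $I$ be the part of $[0,1]$ between these two points.

The choice of interval, together with $(r,\rho,s_*,I)$, is the *class* of the pivot. For each $r$ there are $\lesssim r^{-2}$ classes.

Let $\omega$ be the product of the factors belonging to the nodes in $(s_*-3\rho,s_*+3\rho)$. The factor is $(s-s_i)^2$ for an interior node, and $s$ or $1-s$ for an endpoint node. Then $\deg\omega\le m-1$. Define

$$\varphi(s)=\rho^{\,m-1-\deg\omega}\,\omega(s)\,\chi\Big(\frac{s-s_*}\rho\Big),$$

with $\varphi=0$ on the other intervals. Within a class, $\varphi$ depends only on the nodes. It is non-negative, vanishes at every node with the appropriate multiplicity, and satisfies $\|\varphi\|_m\le C/\rho$. Choose $\tau=\sigma r/C$ so that $\tau\|\varphi\|_m\le\sigma$.

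Let $T_t$ replace $b$ by $b-t\varphi$, leaving $x$, $\theta$, the nodes and the multipliers unchanged. The slack becomes $z+t\varphi$. For $0<t\le\tau$ the resulting state is clean and belongs to $B_r$.

On $I$ we use the rescaled variable $(s-s_*)/r$. Let $P$ be the monic polynomial in this variable whose roots are the interior nodes in $I$, each taken once. Let $|P|$ denote the sum of the absolute values of its coefficients. A dot denotes differentiation along a tangent vector to $\mathcal M\times\mathbb R$.

At the pivot state define a covector $\alpha$ by

$$\alpha=\frac{\dot z(s_0)}{\varphi(s_0)}\ \text{ in case (P2)},\qquad\alpha=\frac{\dot z'(s_0)}{\varphi'(s_0)}\ \text{ in case (P3)}.$$

It annihilates the hypersurface of pivot states and has value $1$ on the generator of $T_t$. Its denominator can be arbitrarily small when nodes in $I$ are close to $s_0$. The next lemma shows that the numerator compensates.

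**Lemma 6.** *For tangent vectors with $\dot v=0$, the following estimates hold.*

*(a) At the pivot state, $|\alpha|\lesssim r^{1-m}|\dot x|_1+|\dot P|$.*

*(b) At its image under $T_t$, for $0<t\le\tau$, we have $|\dot P|\lesssim r^{1-m}t^{-\kappa/2}|\dot x|_1$.*

**Proof.** We use a standard property of divided differences. If $f\in C^k$ on an interval has zeros $t_1,\dots,t_j$ there, with multiplicity, and $j\le k$, then

$$\Big\|f\Big/\prod_{i\le j}(s-t_i)\Big\|_{k-j}\le\|f\|_k. \tag{9}$$

First, $|z|\lesssim\varphi$ on $I$. For $\rho=1$ this is (9) applied to the zeros of $\omega$. For $\rho<1$, at least $m$ nodes lie within $8\rho$ of $s_0$, and we apply (9) to $m-1$ of them, including all the zeros of $\omega$.

For the rest of the proof, norms and derivatives refer to the rescaled variable on $I$, which has length between $\frac12$ and $2$. Let $E\ge0$ be the product of the linear factors for the endpoint nodes in $I$. Write

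$$\varphi=EP^2\varphi_1,\qquad A=\min_I\varphi_1.$$

The roots of the polynomial $\varphi_1$ are at distance at least $1/(8\kappa)$ from $I$. Therefore $\varphi_1\le CA$ on $I$, and $A\ge r^{m-1}/C$.

It follows that $z$ and its rescaled derivative of order $m-1$ are both $\lesssim A$ in absolute value. Interpolating between these two bounds, and recalling that $\varphi$ is a polynomial on $I$, we obtain

$$\|z+t\varphi\|_{m-1}\lesssim A,\qquad0\le t\le\tau. \tag{10}$$

Now let $z$ denote the slack of whichever state is being considered, and put $Q=z/(EP^2)$. Since $\dot v=0$, we have $\dot z=a^T\dot x$, so $\|\dot z\|_m\lesssim|\dot x|_1$. The equations of $\mathcal M$ give $\dot z(s_i)=0$ at every node, and $\dot z'(s_i)+z''(s_i)\dot s_i=0$ at interior nodes. At a root of $P$,

$$\dot P(s_i)=-P'(s_i)\dot s_i,\qquad z''(s_i)=2\big(EP'^2Q\big)(s_i).$$

Consequently

$$\psi=\dot z-2\dot P\,z/P$$

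vanishes at all the zeros of $EP^2$, with multiplicity. Note that $\deg(EP^2)\le\kappa$ and $\deg P\le\kappa/2$.

(a) At the pivot state, $z/P$ vanishes at $s_0$, and in case (P3) so does its derivative. In both cases $\alpha$ is therefore the value at $s_0$ of $\psi/(EP^2\varphi_1)$. By (9), (10) and $3\kappa/2\le m-1$,

$$|\alpha|\le\frac{\|\psi\|_\kappa}A\lesssim\frac{|\dot x|_1+A|\dot P|}A.$$

(b) Let $j=\deg P$, which we may assume positive. The polynomial $\dot P$ has degree less than $j$, and agrees with $\dot z/(2EPQ)$ at the roots of $P$. At the shifted state we have $Q\ge tA$ on $I$, while $\|Q\|_{j-1}\lesssim A$ by (9) and (10). Hence $\|1/Q\|_{j-1}\lesssim t^{-j}/A$. Newton's interpolation formula and (9) now give

$$|\dot P|\le C\,\|\dot z/(EPQ)\|_{j-1}\lesssim t^{-j}|\dot x|_1/A.$$

Both assertions follow from $A\ge r^{m-1}/C$. □

The two estimates hold at different states. They can be combined because the relevant Jacobians are polynomials in $t$.

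**Lemma 7.** *The expected number of pivots on $G$ in any one class with scale $r$ is $\lesssim r^3$.*

**Proof.** Let $U$ be the space of polynomials of degree less than $m$, multiplied by $\chi((s-s_*)/\rho)$. Choose $V\supset U$, and condition on $b^\perp$ and on $g$, with $|g|_\infty\le2M$. Let $W$ be the set of pivot states in the class satisfying (2), with $\theta\in[0,1]$. We must bound (6).

Divide $W$ into Borel pieces according to which nodes enter $\omega$ and $P$. Near each piece, $\varphi$ is a smooth function of the nodes and $T_t$ is a flow on $\mathcal M\times\mathbb R$. We have

$$\Phi\circ T_t=\Phi-t(\varphi,0).$$

The differential of $\varphi$ has rank at most $m$, since it involves at most $m$ nodes. The flow leaves $x$ and the coefficients $P_l$ of $P$ unchanged. Thus the forms $T_t^*(\Omega\wedge dx_j)$ and $T_t^*(\Omega\wedge dP_l)$, evaluated at a fixed point on a fixed basis, are polynomials in $t$ of degree at most $m$. Every such polynomial $F$ satisfies

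$$|F(0)|\le\frac C\tau\int_{\tau/2}^\tau|F(t)|\,dt. \tag{11}$$

Where $\Omega\ne0$, its wedge product with a covector is proportional to the value of that covector on the line $\ker d\Phi$. On this line $\dot v=0$. The estimates of Lemma 6 therefore hold for the corresponding wedge products with $\Omega$.

At $w\in W$, take a basis of the tangent space to $W$ and append the generator of the flow. On this enlarged basis, $|\Omega\wedge\alpha|$ has the same value as $|\Omega|$ has on the original one. Applying Lemma 6(a), then (11), then Lemma 6(b), we get

$$|\Omega\wedge\alpha|\lesssim r^{1-m}\tau^{-1-\kappa/2}\int_{\tau/2}^\tau\sum_j\big|T_t^*(\Omega\wedge dx_j)\big|\,dt. \tag{12}$$

Next we compare densities. Let $\tilde p$ be defined as $p$, but with the covariance of the $H$-orthogonal component of $v$ in $U$ doubled. The corresponding right-hand side is still $\sigma$-perturbed. Since $\|t\varphi\|_H\le1$ and $\dim U\le m$, the inequality $\|u-t\varphi\|_H^2\le2\|u\|_H^2+2$ gives

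$$p(w)\le C\,\tilde p(T_tw). \tag{13}$$

Finally, $(w,t)\mapsto T_tw$ is injective on $W\times(0,\tau]$. The nodes of the image determine $\varphi$, and $t$ is the largest multiple of $\varphi$ that can be subtracted from its slack without losing non-negativity. The image lies in $B_r\times[0,1]$.

Multiply (12) and (13), integrate over $W$, change variables and take expectations. If $\tilde L(r)$ denotes $L(r)$ for the enlarged covariance, the expected count is

$$\lesssim r^{-m-\kappa/2}\,\tilde L(r)\lesssim r^3$$

by Lemma 5. □

**Proof of Theorem 1.** There are $\lesssim r^{-2}$ classes at scale $r$. By Lemma 7, the expected number of pivots of kinds (P2) and (P3) on $G$ is $\lesssim\sum_rr\lesssim1$.

For kind (P1), fix the extra active bound $x_j=\varepsilon$, and let $T_t$ replace $(x,b)$ by $(x-t\varepsilon e_j,\ b-t\varepsilon a_j)$. Take $U=\operatorname{span}\{a_j\}\subset V$ and $\tau=\sigma/M$. The slack is unchanged, so $(w,t)\mapsto T_tw$ maps injectively into $B_1\times[0,1]$ for $0<t\le\tau$.

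This flow preserves $\Omega\wedge dx_j$, the covector $-\varepsilon\,dx_j$ plays the part of $\alpha$, and (13) still holds. The same integration bounds the expected count by $C\tau^{-1}\tilde L(1)\lesssim1$. There are $2n$ bounds to consider.

Thus $\mathbb E[N\mathbf 1_G]\le K^C$. In particular $N$ is almost surely finite on $G$, and Lemma 3 completes the proof. □

## 7. Finding a starting point

A first phase with an artificial variable provides the initial state. If we ask only for success with high probability, no assumption on the Slater margin is needed.

**Corollary 8.** *Let $m\ge150$ and $\|a_j\|_m\le1$ for all $j$. Let $b$ be $\sigma$-perturbed with $\mathbb E\|b\|_{m-1}\le1$. Let $c$ be an independent Gaussian vector with covariance $\sigma^2I$ and mean in $[-1,1]^n$. For any $\delta\in(0,1)$, a two-phase version of the algorithm, started at a vertex of a cube, has the following property with probability at least $1-\delta$. It either reaches the exact optimum of $\mathrm{SIP}(b,c)$ or correctly reports infeasibility, using at most $(2nq/(\sigma\delta))^C$ pivots.*

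**Proof.** Let $M$ be a large constant multiple of $n/(\sigma\delta)$. Apply (G2) with the constant function $\sigma$. It shows that the margin $\max_x\min_sz(s)$, with $x$ ranging over the cube, lies in $[0,1/M]$ with probability at most $1/(\sigma M)$.

For the first phase, introduce $x_0\in[-1,1]$ and use the constraints

$$(M+n)(1+x_0)+a(s)^Tx\ge b(s).$$

Draw its initial and final costs independently, with covariance $\sigma^2I$ and means $(-M,0)$ and $(M^4,0)$. Write the final cost as $(\zeta,c^0)$.

With probability at least $1-\delta/2$, we have $\|b\|_{m-1}\le M$, the margin is outside $[0,1/M]$, and all cost coordinates are within $M/2$ of their means. Assume this event. The auxiliary problem then satisfies $G$ with $2M^4$ in place of $M$. Its semi-infinite constraint is slack when $x_0=1$, so its initial optimum is the vertex of the cube determined by the signs of the initial cost.

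If the original problem is feasible, its multipliers for $c^0$ satisfy (2). Since $\zeta>2nM^2(M+n)$, the first phase then ends with $x_0=-1$, at the optimum for $c^0$. We may therefore report infeasibility if it ends with $x_0>-1$. Otherwise we run the algorithm on the original problem from $c^0$ to $c$. Theorem 1 and Markov's inequality bound the number of pivots in each phase. □

**An example.** Some power of $1/\sigma$ is necessary in Theorem 1, even for two variables. Take $q=1$, $a(s)=(1,s)^T$ and the noise (1), with

$$\bar b(s)=\epsilon(\cos2\pi ks-s^2),\qquad\epsilon=(2\pi k)^{-m}.$$

Let the integer $k$ be a small constant multiple of $\sigma^{-1/(m+2)}$, rounded down. Give $c^0$ and $c^1$ the means $(1,\frac14)$ and $(1,\frac34)$.

For small $\sigma$, the following hold with probability at least $\frac12$. The event $G$ occurs with $M=3$, we have $|b-\bar b|\le\epsilon/k^2$, and the ratio $c_2(\theta)/c_1(\theta)$ covers $[\frac13,\frac23]$ while staying in $[\frac15,\frac45]$. The optimal $x$ is then $O(\epsilon)$, so no bound is active, and this ratio is a weighted mean of the nodes.

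Every feasible line $x_1+x_2s$ lies above $\epsilon(1-s^2)-2\epsilon/k^2$, as one sees by testing it at the multiples of $1/k$. At a node it lies below $\epsilon(1-s^2)+\epsilon/k^2$. Hence any two nodes are within $4/k$ of each other. Also, no node can cross an odd multiple of $1/(2k)$, where $b$ is too low to be touched. The ratio therefore changes by at most $9/k$ on an arc, and $N+1\ge k/27$.

## 8. Discussion

The result cannot be obtained by applying a finite pivot bound on finer and finer grids. On a grid, each slide of an active point becomes a sequence of pivots whose length tends to infinity as the mesh shrinks. It is the sliding step of Anderson and Lewis that makes a bound independent of any mesh possible.

The analysis also clarifies the role of degeneracy. Having more than $n/2$ active points is stable under perturbation, as [2] showed, but it does not obstruct pivoting. What the algorithm needs is that its exceptional events occur one at a time and not too often. Noise in the right-hand side and the costs provides this, however degenerate the coefficient functions may be.

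Theorem 1 is a pivot bound and not a bound on arithmetic operations. Like the constrained line search in [2], step 2 follows a curve exactly and monitors the minima of the slack. In the degenerate case this curve is defined implicitly, so a numerical implementation still needs corrector steps. Lemma 5 bounds the expected length of the path, but we have not bounded the number of such steps.

Finally, the threshold $m\ge150$ comes from the deliberately simple estimate in Lemma 4, and we have not optimized it or the exponent $C$. The theorem covers infinitely differentiable data but not infinitely differentiable noise. It is also confined to one-dimensional index sets, because Lemma 6 divides the slack by the polynomial of its zeros. An extension to higher-dimensional index sets would need a substitute for that division.
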